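# Sharp Constants for Randomized Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant in the oracle complexity of block coordinate methods with independently sampled blocks. Let the objective be $L_i$-smooth in block $i$, and suppose that no single block carries a fixed share of $\sum_i\sqrt{L_i}$. For ill-conditioned $m$-strongly convex problems, the optimal number of partial gradients needed to reach accuracy $\epsilon$ is asymptotic to $(2m)^{-1/2}\sum_i\sqrt{L_i}\,\ln(1/\epsilon)$. A two-state method attains this value and improves the best previous guarantee by a factor $\sqrt2$. For convex problems, the optimal error after $N$ calls is asymptotic to $2(\sum_i\sqrt{L_i})^2\|x^0-x^*\|^2/N^2$. Hence the factor-two gain of the optimized gradient method does not carry over to many blocks. The upper bounds follow from $2\times2$ linear matrix inequalities (LMIs). The lower bounds come from a new family of non-separable objectives. They hold for every fixed sampling distribution and need no linear span assumption.

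## 1. Introduction

The worst-case complexity of full-gradient methods is known down to the constant. For randomized block coordinate methods, only its order has been known. This paper determines the leading constant. We study the problem

$$\operatorname*{minimize}_{x=(x_1,\dots,x_n)}\ f(x),\tag{1}$$

where $f$ is $m$-strongly convex, $m\ge0$, and $L_i$-smooth in the block $x_i$. Each iteration draws a block independently from a fixed distribution and evaluates its partial gradient. This is a standard way to train linear and kernel models, in the primal or in the dual.

Nesterov (2012) gave an accelerated method for (1), and Lee and Sidford (2013) made its iterations cheap. Allen-Zhu et al. (2016) and Nesterov and Stich (2017) improved the rates by sampling block $i$ with probability proportional to $\sqrt{L_i}$. To compare constants, take $L_i=L$, $\kappa=L/m$ and $R=\|x^0-x^*\|$. These methods need about $n\sqrt\kappa\ln(1/\epsilon)$ calls when $m>0$, and have error about $2n^2LR^2/N^2$ when $m=0$. Park and Ryu (2024) optimized a coordinate method relative to a fixed list of inequalities, which leaves the leading constant $2$ unchanged.

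For $n=1$, both constants can be halved. This is achieved by the triple momentum method (Van Scoy et al., 2018) and by the optimized gradient method (Kim and Fessler, 2016). The halved constants are optimal (Drori, 2017; Drori and Taylor, 2022). Exact results are now also available for composite problems (Upadhyaya et al., 2026).

To our knowledge, it has been open whether these gains survive when blocks are sampled. The lower bound of Lan and Zhou (2018) is about $\frac14n\sqrt\kappa\ln(1/\epsilon)$ and uses a separable quadratic. Separable examples cannot rule the gains out, since one can run an optimal full-gradient method inside each block. We show that the true constants differ from the separable ones.

| | Calls, in units of $n\sqrt\kappa\ln(1/\epsilon)$ | Error, in units of $n^2LR^2/N^2$ |
|---|---|---|
| Best previous guarantee | $1$ | $2$ |
| Attainable on separable objectives | $1/2$ | $1$ |
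| **Minimax value (this paper)** | $1/\sqrt2$ | $2$ |

*Table 1: Leading constants for large $n$, and for large $\kappa$ or $N$.*

The paper makes three contributions.

1. For strongly convex problems, we give a method whose rate exponent is asymptotically $\sqrt2$ times the best previous one, and we prove that this constant is optimal.
2. For convex problems, we prove that the constant $2$ of accelerated coordinate descent is optimal as the number of blocks grows.
3. Our bounds are explicit for all $L_1,\dots,L_n$ and all sampling distributions. They show that square-root sampling is asymptotically the only optimal choice.

Most of the work is in the lower bound. On a hard full-gradient instance, progress removes one gradient direction and creates another, and smoothness limits both changes. Block smoothness limits each block separately, so new directions can appear in all blocks at once at little extra cost. Our objectives exploit this through a single frontier shared by all blocks.

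Section 2 fixes the oracle model, and Section 3 introduces the method and the hard objectives. Section 4 states the certificates and the resulting rates. Their proofs are in Section 5 and Appendix A. Section 6 lists the questions that remain.

## 2. Preliminaries

### 2.1 Notation and Background

Let $\mathcal N=\{1,\dots,n\}$ and let each block lie in $\mathbb R^d$. The projection onto block $i$ is $\Pi_i$, and $\nabla_if$ is the corresponding partial gradient. We write $a_+=\max\{a,0\}$, and $|B|$ for the length of a set $B\subset\mathbb R$.

Fix $0\le m<\min_iL_i$. The class $\mathcal F$ consists of the differentiable functions $f$ such that $f-\frac m2\|\cdot\|^2$ is convex and

$$f(x+\Pi_iy)\le f(x)+\langle\nabla_if(x),y_i\rangle+\tfrac{L_i}2\|y_i\|^2\qquad\text{for all }x,y,i.\tag{2}$$

For convex $f$, (2) is equivalent to $\nabla_if$ being $L_i$-Lipschitz in $x_i$. Define

$$\sigma_i=\sqrt{L_i-m},\qquad S=\sum_i\sigma_i,\qquad\delta=\frac1S\Big(2\sum_i\sigma_i^2\Big)^{1/2}.$$

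Then $\delta^2\le2\max_i\sigma_i/S$, and $\delta=\sqrt{2/n}$ when all $L_i$ are equal.

### 2.2 Randomized Block Methods

Let $p$ be a probability vector with positive entries, and let $i_0,i_1,\dots$ be independent with law $p$. At step $k=0,\dots,N-1$, a method chooses a point $y^k$ and receives $f(y^k)$ and $\nabla_{i_k}f(y^k)$. It then outputs a point $y^N$. Its choices may be arbitrary measurable functions of the earlier answers, a random seed, and the entire index sequence.

The minimax errors for $m>0$ and for $m=0$ are, respectively,

$$D_N(p)=\sup_d\inf_{\text{method}}\sup_f\mathbb E\|y^N-x^*\|^2,\qquad G_N(p)=\sup_d\inf_{\text{method}}\sup_f\mathbb E[f(y^N)-f(x^*)].$$

Here $f\in\mathcal F$ ranges over functions with a minimizer $x^*$ of norm at most one. For $m>0$, set

$$T(p)=\Big(1-\limsup_{N\to\infty}D_N(p)^{1/N}\Big)^{-1}.$$

Thus $1-1/T(p)$ is the optimal linear rate, and reaching accuracy $\epsilon$ takes about $T(p)\ln(1/\epsilon)$ calls.

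Our bounds involve two numbers. The first is $\bar K=\max_i\sigma_i/p_i$. The second is the unique $K\in(0,\bar K)$ satisfying

$$\sum_{i=1}^n(\alpha_i-1)_+^2=2,\qquad\text{where }\alpha_i=\frac{\sigma_i}{p_iK}.\tag{3}$$

It exists because the left side is continuous and strictly decreasing from $\infty$ to $0$ on $(0,\bar K]$. If $j$ blocks attain the maximum in $\bar K$, then $K\ge\bar K/(1+\sqrt{2/j})$.

## 3. A Two-State Method and a Family of Coupled Objectives

### 3.1 The Method

Start from $x^0=z^0$. Given $\tau\in(0,1]$ and stepsizes $s_i,\ell_i$, iterate

$$\begin{aligned}y^k&=(1-\tau)x^k+\tau z^k,&e^k&=\nabla f(y^k)+m(z^k-y^k),\\x^{k+1}&=y^k-s_{i_k}\Pi_{i_k}e^k,&z^{k+1}&=z^k-\ell_{i_k}\Pi_{i_k}e^k.\end{aligned}\tag{4}$$

Only block $i_k$ of $e^k$ is evaluated. The recursion is a linear jump system with state $(x^k,z^k)$ in feedback with $\nabla f$.

### 3.2 The Objectives

Fix $N$. A *design* starts with a nonempty set $I\subseteq\mathcal N$, a number $\Delta\ge0$, and positive numbers $M$, $a_0$ and $a_i,c_i,\gamma_i$ for $i\in I$. All sums over $i$ in a design run over $I$. Define the *frontier map* $\varphi(t)=a_0+\sum_ia_it_i$ and the process

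$$t^0=0,\qquad t_i^{k+1}=\begin{cases}\varphi(t^k)&\text{if }i=i_k,\\t_i^k&\text{otherwise.}\end{cases}\tag{5}$$

By induction, $t_i^k\le\varphi(t^k)$, and both sides are nondecreasing in $k$.

The *grid* consists of $0$, $M$, and all values $\varphi(t^k)<M$ that can occur for $k\le N$. It is finite and cuts $(0,M]$ into half-open *cells*. Let $E\subset L^2(0,M)$ be the space of functions that are constant on each cell. The design is completed by positive functions $\lambda,w_i\in E$.

A *regular pattern* is a tuple $\omega=(F,(B_i)_{i\in I})$ in which $F$ is a grid point, each $B_i$ is a union of cells in $(0,F]$, and

$$a_0+\sum_ia_i|B_i|\le F<M.\tag{6}$$

The *terminal pattern* $\omega^*$ has $F=M$ and $B_i=(0,M]$. For a probability vector $\pi$ on the finite set of all these patterns, put

$$v=\sum_\omega\pi_\omega\mathbf 1_{(0,F]},\qquad u_i=\sum_\omega\pi_\omega\mathbf 1_{B_i},\qquad g_i(\pi)=(mc_i+w_i)v-w_iu_i.$$

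These functions are linear in $\pi$, and $0\le u_i\le v\le1$. For a small $\eta>0$, and with $0/0=0$, define

$$J(\pi)=\int_0^M\Big[\sum_i\frac{w_i^2u_i^2}{2\gamma_iv}+\frac{(\lambda+\eta)v^2}2+\eta\Big(v+\sum_iu_i\Big)\Big]+\Delta\pi_{\omega^*},$$

$$h(\xi)=\max_\pi\Phi(\xi,\pi),\qquad\Phi(\xi,\pi)=\sum_i\langle g_i(\pi),\xi_i\rangle-J(\pi),\qquad\xi\in E^I.\tag{7}$$

The hard objective is $\frac m2\|\cdot\|^2+h$, randomly rotated within each block and modified far from the origin.

In this construction, $(0,t_i^k]$ is the part of block $i$ that a method can have discovered after $k$ calls. The gradient vanishes beyond the frontier $\varphi(t^k)$. The variable $v$ that moves the frontier is common to all blocks, so its quadratic penalty appears only once in $J$.

## 4. Analysis Using Upper and Lower Certificates

### 4.1 An LMI Condition for Upper Bounds

Let $\tilde f(x)=f(x)-f(x^*)-\frac m2\|x-x^*\|^2$, which is convex and nonnegative. This shifted function was used by Cyrus et al. (2018) and developed by Zhou et al. (2020). Certifying the rate of a randomized method through a jump system model and small LMIs is a technique of Hu et al. (2017).

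**Theorem 1.** *Let $f\in\mathcal F$. Suppose $P,Q\ge0$ satisfy, for every $i\in\mathcal N$,*

$$\begin{bmatrix}2(P-Q-\tau m)&\tau+p_i(ms_i-2P\ell_i)\\\tau+p_i(ms_i-2P\ell_i)&p_i(2P\ell_i^2-2s_i+\sigma_i^2s_i^2)\end{bmatrix}\preceq0.\tag{8}$$

*Then, conditionally on $i_0,\dots,i_{k-1}$, the iteration (4) satisfies*

$$\mathbb E\big[\tilde f(x^{k+1})+P\|z^{k+1}-x^*\|^2\big]\le(1-\tau)\tilde f(x^k)+Q\|z^k-x^*\|^2.$$

The proof, in Section 5.1, combines two convexity inequalities with (2) and averages over $i_k$.

### 4.2 A Sufficient Condition for Lower Bounds

**Theorem 2.** *Suppose a design satisfies, for all $i\in I$ and on every cell,*

$$\gamma_i+\frac{(mc_i+w_i)^2}{\lambda}\le\sigma_i^2,\tag{9}$$

*and, for every regular pattern,*

$$\sum_i\int_{(0,F]\setminus B_i}\Big(c_iw_i-\frac{w_i^2}{\gamma_i}\Big)>\Delta+\int_F^M\Big[\lambda+\sum_i\Big(mc_i^2+\frac{w_i^2}{2\gamma_i}\Big)\Big].\tag{10}$$

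*Let $R^2=M\sum_ic_i^2$, and let $\mathcal E$ be the event $\varphi(t^N)<M$.*

1. *If $m>0$, then $D_N(p)\ge R^{-2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\sum_ic_i^2(M-t_i^N)\big]$.*
2. *If $m=0$, then $G_N(p)\ge R^{-2}\Delta\,\mathbb P(\mathcal E)$.*

The proof is in Section 5.2 and Appendix A. Condition (9) gives block smoothness, and condition (10) locates the minimizer. A truncation argument then shows that no method discovers cells faster than the process (5).

Defining a hard function by a maximization over a simplex follows Drori (2017) and Drori and Taylor (2022). The shared frontier and the perspective terms $u_i^2/v$ are the new ingredients.

### 4.3 Sharp Rate Bounds

Both certificates can be solved explicitly.

**Corollary 3 (Strongly convex objectives).** *Let $m>0$.*

1. *Run (4) with*
$$\tau=\min_i\frac{2p_i}{1+\sqrt{2L_i/m-1}},\qquad r_i=\frac{2p_i}\tau-1,\qquad s_i=\frac2{mr_i(r_i+1)},\qquad\ell_i=\frac1{mr_i}.$$
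*Then, for every $f\in\mathcal F$,*
$$\mathbb E\|z^N-x^*\|^2\le\Big(1+\frac{\sum_i\sigma_i^2}{2m}\Big)(1-\tau)^N\|x^0-x^*\|^2.$$
2. *If $K>\sqrt{2m}$, there is $C>0$ independent of $N$ such that*
$$D_N(p)\ge C\big(1-\sqrt{2m}/K\big)^N.$$
*If $\min_iL_i\ge50m$, one may take $C=1/2$.*

**Corollary 4 (Convex objectives).** *If $m=0$, then*

$$G_N(p)\le\frac{2\bar K^2}{(N+1)^2}\quad(N\ge1),\qquad\liminf_{N\to\infty}N^2G_N(p)\ge2K^2.$$

Optimizing the sampling distribution gives the main result.

**Corollary 5 (Sharp constants).** *Suppose $\delta<1$. If $m>0$, then*

$$(1-\delta)\frac S{\sqrt{2m}}\le\inf_pT(p)\le\frac12\sum_i\Big(1+\sqrt{2L_i/m-1}\Big)\le\frac S{\sqrt{2m}}+n.\tag{11}$$

*If $m=0$, then*

$$2(1-\delta)^2S^2\le\inf_p\liminf_{N\to\infty}N^2G_N(p)\le\inf_p\limsup_{N\to\infty}N^2G_N(p)\le2S^2.\tag{12}$$

The ratio of the outer terms in (12) tends to one as $\delta\to0$. The same holds in (11) if also $S/(n\sqrt m)\to\infty$. We now compare these bounds with earlier ones.

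1. **Strongly convex objectives.** Both the upper and the lower bound in (11) are new. For $n=\kappa=10^4$ and equal $L_i$, they place $\inf_pT(p)$ between $6.97\times10^5$ and $7.13\times10^5$. The bounds of Lan and Zhou (2018) and Allen-Zhu et al. (2016) correspond to about $2.6\times10^5$ and $10^6$.
2. **Convex objectives.** The upper bound in (12) is due to Allen-Zhu et al. (2016) and Nesterov and Stich (2017). The lower bound is new. For equal $L_i$, it excludes the constant of the optimized gradient method as soon as $n\ge24$.
3. **Sampling.** Section 5.5 also proves
$$\frac12\sum_i\Big|p_i-\frac{\sigma_i}S\Big|\le\Big(1-\frac SK\Big)_++\frac{\delta S}K.\tag{13}$$
When $\delta\to0$, attaining either sharp constant forces $K/S\to1$. So $p$ must approach square-root sampling in total variation.

### 4.4 Further Discussion on the Scope

Corollary 5 identifies leading constants. It does not give the exact minimax error for a fixed $n$. Some correction depending on $\delta$ is necessary, because the constants are smaller for $n=1$.

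The upper bounds hold for all block sizes. The lower bounds use high-dimensional blocks and independent sampling from a fixed distribution, as do those of Lan and Zhou (2018). They make no claim about reshuffling or adaptive block selection.

## 5. Main Technical Proofs

### 5.1 Proof of the LMI Condition (Theorem 1)

Drop the index $k$ and put $\zeta=z-x^*$. Then $\nabla\tilde f(y)=e-m\zeta$. Apply convexity of $\tilde f$ between $y$ and $x$ with weight $1-\tau$, and between $y$ and $x^*$ with weight $\tau$. This gives

$$\tilde f(y)\le(1-\tau)\tilde f(x)+\tau\langle e-m\zeta,\zeta\rangle.$$

The function $\tilde f$ satisfies (2) with constants $\sigma_i^2$. If block $i$ is drawn, then

$$\tilde f(x^+)\le\tilde f(y)-s_i\langle e_i-m\zeta_i,e_i\rangle+\tfrac12\sigma_i^2s_i^2\|e_i\|^2,$$

$$\|z^+-x^*\|^2=\|\zeta\|^2-2\ell_i\langle\zeta_i,e_i\rangle+\ell_i^2\|e_i\|^2.$$

Average over $i$. The left side of the claimed inequality minus its right side is at most

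$$\sum_i\Big[(P-Q-\tau m)\|\zeta_i\|^2+\big(\tau+p_i(ms_i-2P\ell_i)\big)\langle\zeta_i,e_i\rangle+p_i\big(P\ell_i^2-s_i+\tfrac12\sigma_i^2s_i^2\big)\|e_i\|^2\Big].$$

Each summand is nonpositive by (8). ∎

### 5.2 Properties of the Coupled Objectives (Theorem 2)

The next lemma contains the geometry of the construction. Appendix A deduces Theorem 2 from it.

**Lemma 6.** *Assume (9) and (10). For all sufficiently small $\eta>0$, there is $\delta_0>0$ such that the following statements hold.*

1. *The function $h$ is convex and differentiable, has bounded gradient, and satisfies (2) with constants $\beta_i<\sigma_i^2$.*
2. *The point $\xi^*$ with $\xi_i^*\equiv-c_i$ satisfies $\nabla h(\xi^*)=-m\xi^*$.*
3. *Let $t=t^k$ for some $k\le N$, and suppose $F=\varphi(t)<M$. If $|\xi_i|\le\delta_0$ on $(t_i,M]$ for every $i\in I$, then every $\nabla_ih(\xi)$ vanishes on $(F,M]$. If also $m=0$, then $h(\xi)\ge h(\xi^*)+\Delta$.*

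**Proof.** *Statement 1.* Let $\beta_i$ be the maximum over cells of $\gamma_i+(mc_i+w_i)^2/(\lambda+\eta)$. By (9), $\beta_i<\sigma_i^2$.

Fix a block and a cell, and omit the index $i$. On the triangle $0<u<v<1$, put $r=u/v$. The second derivative of $w^2u^2/(2\gamma v)+(\lambda+\eta)v^2/2$ in a direction $(\dot u,\dot v)$ is

$$\mathcal Q=\frac{w^2(\dot u-r\dot v)^2}{\gamma v}+(\lambda+\eta)\dot v^2.$$

The corresponding change of $g$ is $\dot g=(mc+w-wr)\dot v-w(\dot u-r\dot v)$. Since $0\le r\le1$ and $v\le1$, the Cauchy–Schwarz inequality gives

$$\dot g^2\le\Big(\gamma v+\frac{(mc+w-wr)^2}{\lambda+\eta}\Big)\mathcal Q\le\beta\mathcal Q.$$

All these functions are continuous on the closed triangle, and the other terms of $J$ are convex. Hence $J(\pi)-\|g_i(\pi)\|^2/(2\beta_i)$ is convex for each $i$ separately. If $\pi$ maximizes $\Phi(\xi,\cdot)$, it follows that

$$\Phi(\xi,\pi')\le h(\xi)-\frac{\|g_i(\pi')-g_i(\pi)\|^2}{2\beta_i}\qquad\text{for all }\pi'\text{ and }i.\tag{14}$$

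So all maximizers have the same $g(\pi)$. By Danskin's theorem, the convex function $h$ is differentiable with $\nabla h(\xi)=g(\pi)$, which is bounded. Now add $\langle g_i(\pi'),y_i\rangle$ to both sides of (14) and maximize over $\pi'$. This yields

$$h(\xi+\Pi_iy)\le h(\xi)+\langle g_i(\pi),y_i\rangle+\tfrac{\beta_i}2\|y_i\|^2.$$

*Statement 2.* At the terminal pattern, $v=u_i=1$ and $g_i=mc_i$. It suffices to show that this pattern maximizes the concave function $\Phi(\xi^*,\cdot)$.

Move from it toward a regular pattern, and write $A_i=(0,F]\setminus B_i$. Along this direction,

$$\dot v=-\mathbf 1_{(F,M]},\qquad\dot u_i=\dot v-\mathbf 1_{A_i},\qquad\dot g_i=-mc_i\mathbf 1_{(F,M]}+w_i\mathbf 1_{A_i}.$$

The partial derivatives of $u^2/(2v)$ at $(1,1)$ are $1$ and $-1/2$. Thus the directional derivative of $\Phi(\xi^*,\cdot)$ equals the right side of (10) minus its left side, plus $O(\eta)$. There are finitely many patterns, so all these derivatives are negative for small $\eta$.

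*Statement 3.* Let $\bar H$ be the maximum of $mc_i+w_i$ over all blocks and cells, and take $\delta_0<\eta/(n\bar H)$. Truncate each pattern, including the terminal one, by the rule

$$(F',(B_i))\longmapsto\big(\min\{F',F\},\,(B_i\cap(0,t_i])\big).$$

The image is regular, because $\varphi$ is increasing and $t_i\le F=\varphi(t)<M$.

Apply this map to a maximizer $\pi$. It replaces $v$ by $v\mathbf 1_{(0,F]}$ and $u_i$ by $u_i\mathbf 1_{(0,t_i]}$. The ratio $u_i^2/v$ is unchanged on $(0,t_i]$ and becomes zero elsewhere. Hence no term of $J$ increases, and $J$ decreases by at least $\eta Z$, where

$$Z=\int_F^Mv+\sum_i\int_{t_i}^Mu_i.$$

The function $g_i$ changes only on $(t_i,M]$, so $\sum_i\langle g_i,\xi_i\rangle$ changes by at most $n\bar H\delta_0Z$. Maximality of $\pi$ forces $Z=0$. Therefore every $g_i(\pi)$ vanishes on $(F,M]$.

Finally, let $m=0$, so that $h(\xi^*)=-J(\omega^*)$. The regular pattern $\omega=(F,((0,t_i])_i)$ has $g_i=w_i\mathbf 1_{(t_i,F]}$, and

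$$J(\omega^*)-J(\omega)\ge\Delta+\eta\sum_i(M-t_i).$$

Using $\omega$ in (7) gives

$$h(\xi)-h(\xi^*)\ge\Delta+(\eta-\bar H\delta_0)\sum_i(M-t_i)\ge\Delta.\qquad∎$$

### 5.3 Analytical Proof for Strongly Convex Objectives (Corollary 3)

**Upper bound.** Take $P=m$ and $Q=(1-\tau)m$. The upper left entry of (8) is zero. The off-diagonal entry is also zero, because

$$ms_i-2m\ell_i=-\frac2{r_i+1}=-\frac\tau{p_i}.$$

The choice of $\tau$ gives $\sigma_i^2\le m(r_i^2-1)/2$. Consequently,

$$m\ell_i^2+\tfrac12\sigma_i^2s_i^2\le\frac1{mr_i^2}+\frac{r_i-1}{mr_i^2(r_i+1)}=s_i,$$

and (8) holds. By Theorem 1, the expectation of $\tilde f(x^k)+m\|z^k-x^*\|^2$ contracts by the factor $1-\tau$ at each step.

It remains to bound the initial value. Put $\nu_i=\sigma_i^2/\sum_j\sigma_j^2$ and write

$$x^0=\sum_i\nu_i\big(x^*+\nu_i^{-1}\Pi_i(x^0-x^*)\big).$$

Convexity and (2) give $\tilde f(x^0)\le\frac12\big(\sum_j\sigma_j^2\big)\|x^0-x^*\|^2$. Statement 1 follows.

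**Lower bound.** With $\alpha_i$ from (3), set

$$I=\{i:\alpha_i>1\},\qquad\gamma_i=\frac{\sigma_i^2}{\alpha_i},\qquad H_i=\sqrt{\sigma_i^2-\gamma_i}.\tag{15}$$

Then $H_i^2/\gamma_i=\alpha_i-1$. Put $\hat\tau=\sqrt{2m}/K$ and $\theta_i=\hat\tau/p_i=\alpha_i\sqrt{2m}/\sigma_i$.

*Case 1: $\theta_i<1$ for all $i\in I$.* Choose

$$M=1,\qquad\Delta=0,\qquad\lambda\equiv1,\qquad c_i=\frac{\theta_iH_i}{2m},\qquad w_i\equiv\Big(1-\frac{\theta_i}2\Big)H_i.$$

Since $mc_i+w_i=H_i$, condition (9) holds with equality. Direct substitution gives

$$mc_i^2=\frac{\alpha_i(\alpha_i-1)}2,\qquad\frac{w_i^2}{\gamma_i}=(\alpha_i-1)\Big(1-\frac{\theta_i}2\Big)^2,$$

$$b_i:=c_iw_i-\frac{w_i^2}{\gamma_i}=(\alpha_i-1)\Big(1-\frac{\theta_i}2\Big)\Big(\frac{\alpha_i}{\theta_i}-1+\frac{\theta_i}2\Big)>0.$$

For $0<\theta<1$ we have $(1+\theta)(1-\theta/2)^2<1$. Therefore

$$\frac{\theta_ib_i}{1-\theta_i}-mc_i^2-\frac{w_i^2}{2\gamma_i}=\frac{\alpha_i-1}{2(1-\theta_i)}\Big[\alpha_i-(1+\theta_i)\Big(1-\frac{\theta_i}2\Big)^2\Big]>\frac{(\alpha_i-1)^2}2.\tag{16}$$

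Define $Z=\sum_ib_i/(1-\theta_i)$, $a_i=b_i/Z$ and $a_0=1-\sum_ia_i$. Summing (16) and using (3) gives

$$Za_0=\sum_i\frac{\theta_ib_i}{1-\theta_i}>1+\sum_i\Big(mc_i^2+\frac{w_i^2}{2\gamma_i}\Big).\tag{17}$$

In particular, $a_0>0$. By (6), the left side of (10) satisfies

$$\sum_ib_i(F-|B_i|)\ge Z\big[(1-a_0)F-(F-a_0)\big]=Za_0(1-F).$$

Since $F<1$, (17) now proves (10).

Next, $1-\varphi(t)=\sum_ja_j(1-t_j)$. So the frontier stays below $1$, and $\mathcal E$ always occurs. Let $q_i^k=\mathbb E(1-t_i^k)$. The index $i_k$ is independent of $t^k$, so

$$q_i^{k+1}=(1-p_i)q_i^k+p_i\sum_ja_jq_j^k,\qquad q_i^0=1.$$

This recursion has nonnegative coefficients. The vector with entries $1/(1-\theta_i)$ is an eigenvector with eigenvalue $1-\hat\tau$, because $\sum_ja_j/(1-\theta_j)=1$ and $p_i\theta_i=\hat\tau$. With $C=1-\max_{i\in I}\theta_i$, induction gives

$$q_i^N\ge\frac{C(1-\hat\tau)^N}{1-\theta_i}\ge C(1-\hat\tau)^N.$$

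Theorem 2 yields the claim. If $\min_iL_i\ge50m$, then (3) gives $\theta_i\le(1+\sqrt2)\sqrt{2/49}<1/2$. In that situation Case 1 applies with $C\ge1/2$.

*Case 2: $\theta_i\ge1$ for some $i\in I$.* Then $p_i\le\hat\tau$. Use instead the design

$$I=\{i\},\quad M=c_i=1,\quad\Delta=0,\quad\gamma_i=\frac{\sigma_i^2}2,\quad w_i\equiv\frac{\gamma_i}2,\quad\lambda\equiv\frac{(m+w_i)^2}{\gamma_i},\quad a_0=1-a_i.$$

Condition (9) holds, and $c_iw_i-w_i^2/\gamma_i>0$. By (6), $F-|B_i|\ge(1/a_i-1)(1-F)$, so (10) holds when $a_i$ is small. Again $\mathcal E$ always occurs, and Theorem 2 gives

$$D_N(p)\ge\mathbb P(t_i^N=0)=(1-p_i)^N\ge(1-\hat\tau)^N.\qquad∎$$

### 5.4 Analytical Proof for Convex Objectives (Corollary 4)

**Upper bound.** Let $\tau_0=1$, and let $\tau_k\in(0,1)$ solve $\tau_k^2=(1-\tau_k)\tau_{k-1}^2$. Then $1/\tau_k\ge1/\tau_{k-1}+1/2$, so $\tau_{N-1}\le2/(N+1)$. At step $k$, use

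$$\tau=\tau_k,\qquad s_i=\frac1{p_i^2\bar K^2},\qquad\ell_i=\frac1{\tau_kp_i\bar K^2},\qquad P=Q=\frac{\tau_k^2\bar K^2}2.$$

The first row of (8) vanishes. Moreover, $2P\ell_i^2=s_i$ and $\sigma_i^2s_i\le1$, so (8) holds. Divide the conclusion of Theorem 1 by $\tau_k^2$ and telescope. The result is

$$\mathbb E[f(x^N)-f(x^*)]\le\tfrac12\tau_{N-1}^2\bar K^2\|x^0-x^*\|^2,$$

which proves the upper bound.

**Lower bound.** Keep the choices (15) and fix $\varepsilon\in(0,1)$. Set

$$c_i^2=\alpha_i(\alpha_i-1),\qquad A=\sum_ic_i^2,\qquad Z=\sum_i\sigma_i(\alpha_i-1),$$

$$a_i=\frac{\sigma_i(\alpha_i-1)}Z,\qquad a_0=\sum_i\frac{a_i}{p_i}.$$

Then $\sum_ia_i=1$ and $Za_0=KA$. By (3), we also have $A=2+\sum_i(\alpha_i-1)$. Next, put

$$M=(1+\varepsilon)^2N,\qquad C=2(1-\varepsilon)K,\qquad F_0=\frac{2K}{\varepsilon\min_i\sigma_i},\qquad\Delta=\frac{AC^2}{2(M+F_0)}.$$

Let $\psi\in E$ equal $C/(F'+F_0)$ on the cell with right endpoint $F'$. Take $w_i=H_i\psi$ and $\lambda=\psi^2$. Condition (9) holds with equality.

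We now check (10). Since $\psi<\varepsilon\sigma_i$ and $c_iH_i=\sigma_i(\alpha_i-1)$,

$$c_iw_i-\frac{w_i^2}{\gamma_i}=(\alpha_i-1)\psi(\sigma_i-\psi)>(1-\varepsilon)Za_i\psi.$$

On $(0,F]$ we have $\psi\ge C/(F+F_0)$, and (6) gives $\sum_ia_i(F-|B_i|)\ge a_0$. So the left side of (10) is strictly greater than

$$\frac{(1-\varepsilon)Za_0C}{F+F_0}=\frac{AC^2}{2(F+F_0)}.$$

The integrand on the right side of (10) equals $A\psi^2/2$. That side is therefore at most

$$\Delta+\frac{AC^2}2\int_F^M\frac{ds}{(s+F_0)^2}=\frac{AC^2}{2(F+F_0)}.$$

This proves (10), and Theorem 2 gives

$$G_N(p)\ge\frac{C^2}{2M(M+F_0)}\,\mathbb P(\mathcal E).\tag{18}$$

It remains to show that $\mathbb P(\mathcal E)\to1$. Let $\nu=\varepsilon\min_ip_i$ and $\zeta=\nu/(1+\varepsilon)$. We claim that, for all $k$,

$$\mathbb Ee^{\zeta t_i^k}\le(1+\varepsilon)(1+\nu)^k\frac{p_i}{p_i+\nu},\qquad\mathbb Ee^{\zeta\varphi(t^k)}\le(1+\varepsilon)(1+\nu)^k.\tag{19}$$

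The first bound holds at $k=0$. At any $k$, it implies the second by Jensen's inequality, because

$$e^{\zeta a_0}\sum_i\frac{a_ip_i}{p_i+\nu}=e^{\zeta a_0}\Big(1-\nu\sum_i\frac{a_i}{p_i+\nu}\Big)\le e^{\zeta a_0}(1-\zeta a_0)\le1.$$

By (5), the two bounds at time $k$ imply the first at time $k+1$, since

$$(1-p_i)\frac{p_i}{p_i+\nu}+p_i=(1+\nu)\frac{p_i}{p_i+\nu}.$$

This proves (19). Markov's inequality then gives

$$\mathbb P(\mathcal E^c)\le(1+\varepsilon)e^{\nu N-\zeta M}=(1+\varepsilon)e^{-\varepsilon\nu N}.$$

By (18), $\liminf_NN^2G_N(p)\ge2(1-\varepsilon)^2K^2/(1+\varepsilon)^4$. Let $\varepsilon\to0$. ∎

### 5.5 Optimizing the Sampling Distribution (Corollary 5)

For every $\alpha>0$ we have $1/\alpha\ge1-(\alpha-1)_+$. Since $p_i=\sigma_i/(K\alpha_i)$, the Cauchy–Schwarz inequality and (3) give

$$\sum_{i=1}^n\Big(\frac{\sigma_i}K-p_i\Big)_+\le\frac1K\sum_{i=1}^n\sigma_i(\alpha_i-1)_+\le\frac{\delta S}K.\tag{20}$$

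The left side is at least $S/K-1$. Hence $K\ge(1-\delta)S$ for every $p$.

Corollary 3 gives $T(p)\ge K/\sqrt{2m}$ when $K>\sqrt{2m}$. The same bound holds otherwise, because $T(p)\ge1$. Together with Corollary 4, this proves both lower bounds.

For the upper bounds, take $p_i\propto1+\sqrt{2L_i/m-1}$ in Corollary 3 and $p_i=\sigma_i/S$ in Corollary 4. The last inequality in (11) uses $\sqrt{1+2\sigma_i^2/m}\le1+\sigma_i\sqrt{2/m}$.

Finally, the left side of (13) equals $\sum_i(\sigma_i/S-p_i)_+$. Insert $\sigma_i/K$ in each term and apply (20) to obtain (13). ∎

## 6. Conclusion and Future Work

We have identified the leading constants of block coordinate methods under independent sampling. In the strongly convex case, the rate exponent of accelerated coordinate descent can be improved by a factor $\sqrt2$, and asymptotically by no more. In the convex case, its leading constant is already optimal. Three questions remain.

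**Dependent sampling.** Independence enters the lower bound through the growth of the process (5), and reshuffling makes this process grow faster. We do not know whether any dependent or adaptive rule improves the constants over the whole class $\mathcal F$.

**A fixed number of blocks.** For equal $L_i$, the bounds on the leading constants differ by a relative term of order $n^{-1/2}$. The exact constants are unknown even for $n=2$.

**Moderate condition numbers.** The additive term $n$ in (11) matters when $L_i/m$ is bounded. Resolving it requires a finer certificate on at least one side.

## Appendix A. Proof of Theorem 2

We pass from Lemma 6 to arbitrary methods by a random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020). Fix $\eta$ and $\delta_0<\min_ic_i$ as in Lemma 6, and let $d_0=\dim E$.

**Step 1: The instance.** For $i\in I$, let $U_i:E\to\mathbb R^d$ be independent, uniformly random linear isometries. The *columns* of $U_i$ are the images of the normalized cell indicators. Write $U^Tx=(U_i^Tx_i)_{i\in I}$. Let $x_i^*=U_i\xi_i^*$ for $i\in I$ and $x_i^*=0$ otherwise, so that $\|x^*\|=R$.

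We modify the objective far from the origin, so that very large queries reveal nothing. Let $\Lambda>0$ bound $\|\nabla h\|$. For $\varepsilon>0$, define

$$\chi(s)=\int_0^s\min\{1,\varepsilon r_+\}\,dr,\qquad q(x)=2\Lambda\sqrt{\varepsilon^{-2}+\|x\|^2}-C_0.$$

Choose $C_0$ so that $q(x^*)<h(\xi^*)$. This choice does not depend on $U$. Set

$$f_U(x)=\tfrac m2\|x\|^2+h(U^Tx)+\chi\big(q(x)-h(U^Tx)\big).$$

The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in both arguments. Hence $f_U-\frac m2\|\cdot\|^2$ is convex.

Along any unit direction in block $i$, the derivative of $f_U$ is Lipschitz. Its second derivative is almost everywhere at most

$$m+\beta_i+2\varepsilon\Lambda+9\varepsilon\Lambda^2,$$

where $\beta_i=0$ for $i\notin I$. Since $\beta_i<\sigma_i^2$, we have $f_U\in\mathcal F$ for small $\varepsilon$. The term involving $\chi$ vanishes near $x^*$, so Statement 2 of Lemma 6 shows that $x^*$ minimizes $f_U$.

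The function $q$ grows faster than $h$. So there is $\bar R\ge2R$, independent of $d$ and $U$, such that

$$f_U(x)=\tfrac m2\|x\|^2+q(x)-\frac1{2\varepsilon}\ge f_U(x^*)+\Delta\qquad\text{whenever }\|x\|>\bar R.\tag{21}$$

**Step 2: An auxiliary run.** Fix the method's seed and an index sequence in $\mathcal E$. The vectors $t^k$ are then deterministic. For $i\in I$,

$$\nabla_if_U(y)=my_i+(1-\chi')\,U_i\nabla_ih(U^Ty)+\chi'\,\nabla_iq(y),$$

where $\chi'$ is evaluated at $q(y)-h(U^Ty)$. The middle term is absent if $i\notin I$ or $\|y\|>\bar R$.

In the *auxiliary run*, at step $k$ with $i=i_k\in I$, we set $\nabla_ih(U^Ty^k)$ to zero on $(t_i^{k+1},M]$ before forming the answer. The answer at step $k$ is then determined by $y^k$ and two kinds of observations:

- the vector $U^Ty^k$;
- the columns of each $U_i$ whose cells lie in $(0,t_i^{k+1}]$.

Make these observations in order. Each $y^k$, including the output, is determined by the earlier observations.

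**Step 3: Unobserved columns stay almost orthogonal to the queries.** At any stage, let $W_i$ be the span of the observed columns of $U_i$ and the $i$th blocks of the queries processed so far. Conditionally on the observations, the law of $U$ is invariant under $U_i\mapsto OU_i$ for every orthogonal $O$ that fixes $W_i$ pointwise.

This invariance holds initially. It persists when $U^Ty^k$ is observed, since $y^k$ is already determined and the observation is unchanged by maps that also fix $y_i^k$. It persists when a column is observed, since conditioning an invariant law on a column leaves it invariant under the stabilizer of that column.

Let $P_{W_i}$ be the orthogonal projection onto $W_i$, and define

$$X_i=\sum_{\text{unobserved columns }u}\|P_{W_i}u\|^2=\operatorname{tr}(P_{W_i}U_iU_i^T)-\#\{\text{observed columns of }U_i\}.$$

Initially $X_i=0$. Observing a column adds at most one dimension to $W_i$. The trace then rises by at most one, so $X_i$ does not increase.

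Processing a query adds at most one unit direction orthogonal to $W_i$, and this direction is determined by earlier observations. By invariance, its squared inner product with an unobserved column has conditional mean at most $1/(d-N-d_0)$. Hence, just after $y^k$ is processed,

$$\mathbb EX_i\le\frac{(N+1)d_0}{d-N-d_0},\qquad|\langle u,y_i^k\rangle|\le\|y^k\|\sqrt{X_i}\quad\text{for every unobserved column }u.$$

The value of $U_i^Ty_i^k$ on a cell is the corresponding inner product divided by the square root of the cell's length. The grid does not depend on $d$. By Markov's inequality and a union bound, the following event has probability $1-o(1)$ as $d\to\infty$:

$$|U_i^Ty_i^k|\le\delta_0\ \text{ on }(t_i^k,M]\quad\text{for all }i\in I\text{ and all }k\le N\text{ with }\|y^k\|\le\bar R.\tag{22}$$

The $o(1)$ term is uniform over methods, seeds and index sequences.

**Step 4: The error.** On the event (22), Statement 3 of Lemma 6 and (21) show that the truncation never changes an answer. The auxiliary run is then the true run, and

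$$\|y^N-x^*\|^2\ge\sum_i(c_i-\delta_0)^2(M-t_i^N).$$

If $m=0$, we also have $f_U(y^N)-f_U(x^*)\ge\Delta$. When $\|y^N\|\le\bar R$, these two bounds follow from (22), Lemma 6 and $\chi\ge0$. When $\|y^N\|>\bar R$, they follow from $\bar R\ge2R$ and (21).

Average over the index sequence, the seed and $U$. For each method, some fixed $U$ has expected error at least this average. Replacing $f_U(x)$ by $R^{-2}f_U(Rx)$ preserves the class $\mathcal F$, gives a minimizer of norm one, and divides both errors by $R^2$. Let $d\to\infty$ and then $\delta_0\to0$. Both statements of Theorem 2 follow. ∎
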